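# Same Total, Different Model: What Can the Timing of Weight Decay Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay that is switched off during training leaves a lasting bias. For matrix sensing with commuting measurements, Jacobs, Zhou and Burkholz showed that this bias depends on the schedule through one number, its integral. We ask what the timing of weight decay can select when the data, the initialization and this integral are fixed. For almost every problem with at least two measurements, it selects a full-dimensional set of interpolators. On an open set of problems that comes arbitrarily close to a commuting one, it selects **every** positive definite interpolator, exactly, by switching a single coefficient on and off finitely often. At distance $\varepsilon$ from the commuting problem this takes a total weight decay of order $1/\varepsilon$, and that order is sharp. The full-dimensionality result has a finite-time version for analytic losses and for the factorization used in LoRA and attention.

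## 1 Introduction

An overparameterized model can fit its data in many ways, and regularization is meant to influence which fit is found. Consider a loss $f$ on symmetric $n\times n$ matrices and the reparameterization $X=UU^\top$ with $U\in\mathbb R^{n\times k}$. Gradient flow with weight decay $\alpha_t\ge0$ is

$$\dot U_t=-\big(\nabla f(X_t)+\alpha_tI\big)U_t. \tag{1}$$

Our main example is matrix sensing with symmetric measurements:

$$f(X)=\frac12\sum_{i=1}^m r_i^2,\qquad r_i=\langle A_i,X\rangle-y_i. \tag{2}$$

Jacobs et al. (2025) propose to switch weight decay off before training ends. Suppose that the $A_i$ commute and $X_0=\beta I$. Their Corollary C.3 shows that the limit minimizes

$$\sum_j\lambda_j(X)\big(\log\lambda_j(X)-1-\log\beta+2\tau\big),\qquad \tau=\int_0^\infty\alpha_t\,dt, \tag{3}$$

among positive semidefinite interpolators. All schedules together therefore select at most a curve of models, and the total $\tau$ sets the position on it. The same paper compares constant, linear and cosine schedules of equal total on Gaussian measurements, which do not commute.

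This leads to our question: *if the data, the initialization and the total are fixed, which models can the timing alone select?* The control is weak. It is one nonnegative scalar, and it only shrinks all weights by a common factor. Nevertheless, the answer can be all of them.

**Contributions:**

- For almost every instance with $m\ge2$, timing moves the limit in all $n(n+1)/2-m$ directions that the data leave free. Decreasing schedules suffice (Theorem 3.2).
- For all $n,m\ge4$, we construct an open set of nearly commuting instances on which on/off schedules select every interpolator with the rank of the initialization (Theorem 3.3).
- We give an explicit condition on an analytic loss under which timing moves the weights in every direction allowed by the balancing law, including for two-factor models (Theorem 3.4).
- We deduce that no short summary of the schedule determines the limit, and we locate the total at which the commuting prediction breaks down (Section 4).

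## 2 Related Work

**Regularization.** Golatkar et al. (2019) found empirically that weight decay matters most early in training. Arefin et al. (2026) report delayed effects of temporary weight decay. Gronich and Vardi (2026) prove that Adam's margin bias depends on its learning rate schedule. We study the set of models that weight decay schedules can reach.

**Implicit Bias.** Formula (3) extends results of Gunasekar et al. (2017) and Wu and Rebeschini (2021). Without commutation, gradient flow need not minimize a norm (Razin and Cohen, 2020; Li et al., 2021). The closest work is that of Li et al. (2022), who use Lie brackets to show that matrix factorization is not a mirror flow. Marcotte et al. (2023) use related brackets to find its conservation laws. Both let the loss vary, so each measurement acts as a separate control of either sign. Here the loss is fixed, and there is one nonnegative control with prescribed integral.

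**Geometric Control.** We use the accessibility argument of Krener (1974), see also Sussmann and Jurdjevic (1972), and separate root spaces as in Jurdjevic and Kupka (1981). Controlling a system around a well-chosen closed trajectory is the idea of the return method (Coron, 1992). We choose the measurements so that one trajectory closes, to first order, at all interpolators simultaneously.

## 3 Theory: Weight Decay as a Control

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $d=n(n+1)/2$, and $\tau_t=\int_0^t\alpha_s\,ds$. An *instance* is a tuple $(A_i,y_i)_{i\le m}$. An *interpolator* is a matrix $X\succeq0$ whose residuals all vanish.

**Definition 3.1.** A *schedule* is a nonnegative step function with finitely many steps that is eventually zero. It is *on/off* if its values lie in $\{0,\bar\alpha\}$ for a given $\bar\alpha>0$. For a partition $\mathcal P$ of $[0,T]$, let $\Delta(\mathcal P,\tau)$ be the open simplex of schedules of total $\tau$ that are positive and constant on each cell and vanish after $T$.

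All our losses are bounded below. On each step, (1) is then the gradient flow of a function bounded below, so solutions exist for all time. They have the form $U_t=g_tU_0$ with $g_t$ invertible, so rank is conserved at finite times.

### 3.2 Main Results

One measurement always commutes with itself. With two, the generic behavior changes completely.

**Theorem 3.2 (Generic instances).** Let $2\le m<d$. For almost every instance that has an interpolator, and every invertible $U_0\in\mathbb R^{n\times n}$, the following hold.

(a) Under every schedule, $X_t$ converges to a positive definite interpolator $X_\infty(\alpha)$. These limits form a bounded set.

(b) Let $T,\tau>0$, and let $\mathcal P$ be a sufficiently fine partition of $[0,T]$. Outside a closed null set, $X_\infty$ is a $C^1$ submersion from $\Delta(\mathcal P,\tau)$ to the $(d-m)$-dimensional manifold of positive definite interpolators.

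Proof. See Appendix B. The main steps are: 1) A Lie bracket computation shows that timing moves $U_T$ in every direction. 2) A Lyapunov function gives boundedness and convergence. 3) The map from $U_T$ to the limit is a submersion.

Thus every nonempty open family in $\Delta(\mathcal P,\tau)$ selects a set with nonempty interior. The strictly decreasing staircases are one such family.

Our main result is global. Let $P_1,\dots,P_4$ be the diagonal projections onto the coordinates congruent to $1,\dots,4$ modulo $4$. Fix positive, rationally independent labels $\bar y_1,\dots,\bar y_4$. Put $P_i=0$ and $\bar y_i=0$ for $i>4$. On the commuting instance $(P_i,\bar y_i)$, the flow only rescales the four blocks $P_pU$. Every schedule then gives the same limit.

**Theorem 3.3 (Every interpolator can be selected).** Let $n,m\ge4$, $2\le k\le n$ and $\bar\alpha>0$. Let $U_0\in\mathbb R^{n\times k}$ have rank $k$ and no zero row. There are symmetric tridiagonal matrices $B_1,\dots,B_4$, a number $\varepsilon_0>0$ and a function $c:(0,\infty)\to(0,\infty)$ with the following property.

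Put $B_i=0$ for $i>4$, let $0<\varepsilon<\varepsilon_0$, and take any instance with

$$|A_i-P_i-\varepsilon B_i|<\varepsilon^2,\qquad |y_i-\bar y_i|<\varepsilon^2\qquad(i\le m). \tag{4}$$

Let $X^*$ be any interpolator of rank $k$, and let $\sigma>0$ be a lower bound on its nonzero eigenvalues. Then, for every $\tau\ge c(\sigma)/\varepsilon$, some on/off schedule of total $\tau$ gives $X_t\to X^*$.

Proof. See Appendix C. The main steps are: 1) We compute the first-order effect of a short pulse of weight decay. 2) We choose the $B_i$ so that one pulse has no such effect, while nearby pulses of equal total have effects of both signs. 3) These effects generate $\mathfrak{sl}_n$. 4) Brouwer's theorem removes all approximation errors.

The number $\varepsilon_0$ does not depend on the target. For $U_0=\sqrt\beta I$, one fixed instance thus admits every positive definite interpolator as a limit. The measurements with $i>4$ are arbitrary apart from their scale, and they hold exactly in the limit.

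The theorem is not vacuous. If $|P_pV|^2=\bar y_p$ for $p\le4$, the contraction principle gives a rescaling of the four blocks of $V$, by factors $1+O(\varepsilon)$, that fits the first four measurements. For $m=4$ there are therefore interpolators of every positive rank. For $4<m<d$, choose further independent measurements consistent with a positive definite one. Such an interpolator persists under perturbation of the instance.

Theorem 3.3 cannot hold for almost every instance. If the $A_i$ are independent and all orthogonal to some positive definite matrix, which is an open condition, then a nonempty set of interpolators is unbounded. By Theorem 3.2(a), the selected ones are generically bounded.

### 3.3 Geometric Interpretation

The usual rescaling $V_t=e^{\tau_t}U_t$ (compare Li and Arora, 2020) turns (1) and (2) into

$$\dot V=\Big(\sum_iy_iA_i\Big)V-e^{-2\tau_t}\Big(\sum_i\langle A_i,VV^\top\rangle A_i\Big)V.$$

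Weight decay thus sets the ratio between two vector fields, one driven by the labels and one by the predictions. Switching it on and off sends the residuals around a loop. Commuting measurements retain only the integrals of the residuals. Non-commuting measurements also retain information about the shape of the loop, and repeated loops accumulate it.

### 3.4 General Losses and Two Factors

The local phenomenon depends only on two derivatives of the loss at the origin. Let $2\le n$ and $1\le k\le n$, and let $f$ be real-analytic and bounded below. We consider two settings.

**(S) One factor.** The flow is (1). Write $-\nabla f(0)=\sum_ac_ae_ae_a^\top$ with orthonormal $e_a$, and put $H_b=\nabla^2f(0)[e_be_b^\top]$. Assume that the $c_a$ are rationally independent, that $\operatorname{tr}H_1\ne0$, and that

$$e_a^\top H_be_b\neq0\quad(a\ne b),\qquad U_0^\top e_b\neq0\quad\text{for all }b.$$

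Let $\mathcal N_\tau$ be the manifold of $n\times k$ matrices of rank $k$.

**(T) Two factors.** Now $X=W_1W_2^\top\in\mathbb R^{n\times n}$, as in LoRA or a query-key product, and

$$\dot W_1=-\nabla f(X)W_2-\alpha W_1,\qquad \dot W_2=-\nabla f(X)^\top W_1-\alpha W_2.$$

Take a singular value decomposition $-\nabla f(0)=\sum_ac_ap_aq_a^\top$, and put $H_b=\nabla^2f(0)[p_bq_b^\top]$. Assume that the $c_a$ are rationally independent and that

$$p_a^\top H_bq_b\ne\pm p_b^\top H_bq_a\quad(a\neq b),\qquad W_1(0)^\top p_b\neq\pm W_2(0)^\top q_b\quad\text{for all }b.$$

Stack the factors into $U\in\mathbb R^{2n\times k}$, and put $S=\operatorname{diag}(I,-I)$. Let $\mathcal N_\tau$ be the manifold of rank-$k$ matrices obeying the balancing law $U^\top SU=e^{-2\tau}U_0^\top SU_0$.

**Theorem 3.4.** Assume (S) or (T), with $U_0$ of rank $k$. For all $T,\tau>0$ and every sufficiently fine partition $\mathcal P$ of $[0,T]$, the map $\alpha\mapsto U_T$ from $\Delta(\mathcal P,\tau)$ to $\mathcal N_\tau$ is a submersion outside a closed null set.

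Proof. See Appendix B.

The conditions on $f$ hold for almost every pair $(\nabla f(0),\nabla^2f(0))$. The LoRA initialization, with $W_1=0$ and $W_2$ Gaussian, meets the remaining conditions almost surely.

## 4 Analysis: Effects of Timing

**Memory of the Schedule.** In the setting of Theorem 3.2(b), suppose that $X_\infty$ is determined by a continuous summary $\Sigma:\Delta(\mathcal P,\tau)\to\mathbb R^j$. Then $\Sigma$ is injective on a local section of the submersion. Invariance of domain gives

$$j\ge n(n+1)/2-m.$$

Any family of regularizers that identifies the limit as its unique minimizer therefore needs at least this many continuous statistics of the schedule. This holds even for nonconvex, data-dependent regularizers. In the commuting case one statistic suffices.

**Type of Bias.** Jacobs et al. measure sparsity by the ratio of the nuclear norm to the Frobenius norm, which lies in $[1,\sqrt n]$. Fix a small $\eta>0$. In Theorem 3.3, take $m=4$, $k=n$, $\bar y_p$ close to $\operatorname{tr}P_p$, and $\varepsilon$ small. One interpolator has rank one, and another is close to $I$. Applying the theorem along the segment between them shows that schedules of one common total realize every ratio in $[1+\eta,\sqrt n-\eta]$. Schedules can also come arbitrarily close to an interpolator of *maximal* nuclear norm.

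**Range of the Commuting Prediction.** Let $\hat U$ denote $U$ with its four blocks rescaled so that $|P_p\hat U|^2=\bar y_p$. The commuting instance has limit $\hat U_0\hat U_0^\top$.

**Proposition 4.1.** In Theorem 3.3, let $m=4$ and $\bar\alpha\le\frac12\min_p\bar y_p$. For small $\varepsilon$, every schedule bounded by $\bar\alpha$ satisfies

$$|X_\infty-\hat U_0\hat U_0^\top|\le C\varepsilon(1+\tau),$$

with $C$ independent of $\varepsilon$ and of the schedule.

Proof. See Appendix C.

The commuting prediction is thus accurate for $\tau\ll1/\varepsilon$, and the order $1/\varepsilon$ in Theorem 3.3 cannot be improved.

## 5 Discussion

The lasting effect of weight decay is one-dimensional for commuting measurements and generically full-dimensional. On an open set of instances, the schedule has complete control over which interpolator of the initial rank is learned.

These results concern gradient flow. Theorem 3.2 does not bound the size of the selected set from below, so it is consistent with the close agreement between schedules observed by Jacobs et al. In Theorem 3.3, the schedule depends on the target, and the interpolators have nuclear norms within $O(\varepsilon)$ of each other although they are far apart. We do not know whether complete control is possible when these norms differ by a large factor, or for general $n$ with only two or three measurements.

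## References

- Arefin, M. R., et al. (2026). Delayed effects of temporary weight decay in Muon pretraining. arXiv:2611.17876.
- Coron, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5.
- Falconer, K. J. (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- Golatkar, A., Achille, A., Soatto, S. (2019). Time matters in regularizing deep networks. *NeurIPS*.
- Gronich, E., Vardi, G. (2026). Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.
- Gunasekar, S., Woodworth, B., Bhojanapalli, S., Neyshabur, B., Srebro, N. (2017). Implicit regularization in matrix factorization. *NeurIPS*.
- Jacobs, T., Zhou, C., Burkholz, R. (2025). Mirror, mirror of the flow: How does regularization shape implicit bias? *ICML*.
- Jurdjevic, V., Kupka, I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier* 31.
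- Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12.
- *Label noise improves implicit regularization in linear networks for matrix sensing* (2026). arXiv:2612.13581.
- Li, Z., Arora, S. (2020). An exponential learning rate schedule for deep learning. *ICLR*.
- Li, Z., Luo, Y., Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*.
- Li, Z., Wang, T., Lee, J. D., Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. *NeurIPS*.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Marcotte, S., Gribonval, R., Peyré, G. (2023). Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*.
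- Razin, N., Cohen, N. (2020). Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*.
- Sussmann, H. J., Jurdjevic, V. (1972). Controllability of nonlinear systems. *J. Differential Equations* 12.
- Wu, F., Rebeschini, P. (2021). Implicit regularization in matrix sensing via mirror descent. *NeurIPS*.

## Appendix A: Control Framework

We use the bracket $[Z,Z']=(\partial Z')Z-(\partial Z)Z'$, and write $e^{tZ}$ for the flow of $Z$.

**Lemma A.1 (Krener, 1974).** Suppose that a family of smooth vector fields and its iterated brackets span the tangent space of a $D$-dimensional manifold at $x$. Then there are members $Z_1,\dots,Z_D$ and arbitrarily small positive times at which the map
$$(t_1,\dots,t_D)\mapsto e^{t_DZ_D}\cdots e^{t_1Z_1}x$$
has rank $D$.

Proof. Suppose that $j<D$ small positive times parameterize a $j$-dimensional submanifold near $x$. If all the fields were tangent to it, their brackets would be too, contradicting the spanning condition. So some field is transverse to it at some point. Append its flow and continue. $\square$

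**Lemma A.2.** Let $Z=\sum_\lambda Z_\lambda$ be a finite sum over distinct $\lambda$, with $[F,Z_\lambda]=\lambda Z_\lambda$. Then each $Z_\lambda$ is a linear combination of $Z,[F,Z],[F,[F,Z]],\dots$

Proof. Invert a Vandermonde matrix. $\square$

We also use two classical theorems.

- A bounded trajectory of a real-analytic gradient flow converges to a critical point (Łojasiewicz, 1984).
- Suppose that a smooth vector field vanishes on a submanifold $\mathcal Z$, and that its linearization at each point of $\mathcal Z$ has $\operatorname{codim}\mathcal Z$ eigenvalues with negative real part. Then the map sending a point to the limit of its trajectory is defined and $C^1$ near $\mathcal Z$, with values in $\mathcal Z$ (Falconer, 1983).

## Appendix B: Proofs of Theorems 3.2 and 3.4

### Proof of Theorem 3.4

Setting (T) is a case of (1) in dimension $2n$, for the loss $Z\mapsto2f(Z_{12})$, where $Z_{12}$ is the upper right block. We call this loss $f$ as well. Its gradient lies in
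$$\mathfrak g=\mathfrak{so}(n,n)=\{G:SG\text{ is skew}\}.$$
In setting (S), put $\mathfrak g=\mathfrak{gl}_n$.

In both settings $V_t=e^{\tau_t}U_t$ stays in $\mathcal N_0$, whose tangent space at $V$ is $\mathfrak gV$. For (T), this holds because $V$ has full column rank, so $\Omega V=SW$ has a skew solution $\Omega$ whenever $V^\top SW$ is skew.

**Step 1: two polynomial fields.** Put $H=\nabla^2f(0)$ and

$$F_1(V)=-\nabla f(0)V,\qquad F_2(V)=-H[VV^\top]V.$$

Let $\mathcal I$ be the span of all bracket words in $F_1,F_2$ that contain $F_2$. We claim that $\mathcal I(U_0)=\mathfrak gU_0$.

Work in the eigenbasis $(e_a)$ of $-\nabla f(0)$. In (T) it is $e_{\pm a}=(p_a,\pm q_a)/\sqrt2$, with eigenvalues $c_{\pm a}=\pm c_a$. Put $v_a=V^\top e_a$ and $E_{ab}=e_ae_b^\top$. By assumption, every $v_a$ is nonzero at $U_0$. The field $F_2$ is a linear combination of the fields

$$\langle v_i,v_j\rangle E_{ab}V.$$

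Each is an eigenvector of $[F_1,\cdot]$, with eigenvalue $c_i+c_j+c_b-c_a$. By Lemma A.2, every eigencomponent of $F_2$ lies in $\mathcal I$.

In (S), rational independence shows that the component with eigenvalue $3c_b-c_a$, for $a\ne b$, is

$$-(e_a^\top H_be_b)\,|v_b|^2E_{ab}V.$$

These fields and their pairwise brackets span $\mathfrak{sl}_nU_0$ at $U_0$. The component with eigenvalue $2c_1$ has the form $G(V)V$ with $\operatorname{tr}G(V)=-|v_1|^2\operatorname{tr}H_1\neq0$. This proves the claim in (S).

In (T), elements of $\mathfrak g$ satisfy $G_{ab}=-G_{-b,-a}$, and in particular $G_{-b,b}=0$. For $|a|\neq|b|$, the eigenvalue $3c_b-c_a$ can come only from

$$|v_b|^2E_{ab}V,\qquad |v_b|^2E_{-b,-a}V,\qquad\langle v_b,v_{-a}\rangle E_{-b,b}V.$$

The last has coefficient zero. The component is therefore a multiple of $|v_b|^2(E_{ab}-E_{-b,-a})V$. Its coefficient is
$$-\tfrac14\big(p_{|a|}^\top H_{|b|}q_{|b|}\pm p_{|b|}^\top H_{|b|}q_{|a|}\big)\neq0.$$
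The matrices $E_{ab}-E_{-b,-a}$ and their pairwise commutators span $\mathfrak{so}(n,n)$. This proves the claim in (T).

**Step 2: the controlled system.** On the states $(t,\tau,V)$, the flow follows $F+\alpha Y$, where

$$F=\partial_t-\nabla f(sVV^\top)V,\qquad s=e^{-2\tau},\qquad Y=\partial_\tau.$$

Suppose that a covector $\xi$ annihilates the Lie algebra generated by $F$ and $Y$ at $(0,0,U_0)$. Let $Z$ be a bracket word in $F$ and $[Y,F]$ that contains the latter $j\ge1$ times. It has only a $V$-component.

Bracketing with $Y$ differentiates in $\tau$. So the analytic function $\tau\mapsto\xi\cdot Z(\tau,U_0)$ vanishes to all orders at $0$, and hence identically. As $s\to0$, the field $Z/(-2s)^j$ tends to the same word in $F_1,F_2$. By Step 1, the $V$-component of $\xi$ is zero. Since $\xi$ also annihilates $Y$ and $F$, it is zero.

**Step 3: a regular schedule.** Apply Lemma A.1 to $F+Y$ and $F+2Y$. This gives a positive step function, of duration less than $T$ and total less than $\tau$, whose switching times move the final $(\tau,V)$ in every direction at fixed final time. Extend it by a positive constant to a schedule $\alpha^*$ on $[0,T]$ of total $\tau$.

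Let $Y_t$ be the vector $Y$ transported from time $t$ to time $T$ by the linearized flow. Shifting a switch at time $t$ moves the endpoint by a multiple of $Y_t$. Hence the continuous family $(Y_t)$ spans all $(\tau,V)$-directions.

Average $\alpha^*$ over the cells of $\mathcal P$. As the mesh tends to zero, these averages converge to $\alpha^*$ in $L^1$, and their families $(Y_t)$ converge uniformly. The derivative of the endpoint with respect to the value on a cell is the integral of $Y_t$ over that cell. For fine partitions, these derivatives therefore span all $(\tau,V)$-directions. The variations that preserve the total then span all $V$-directions.

The endpoint map is analytic on the connected simplex $\Delta(\mathcal P,\tau)$ and has full rank at one point. It has full rank outside a proper analytic subset, which is closed and null. $\square$

### Proof of Theorem 3.2

Write $\mathcal A(X)=(\langle A_i,X\rangle)_i$, and let $K(X)_{ij}=\operatorname{tr}(A_iA_jX)$ be the Gram matrix of the matrices $A_iU$. Almost every instance has independent $A_i$ and the following three properties.

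1. *The conditions on $f$ in (S) hold.* Fix $y\ne0$, and mix the measurements orthogonally so that $y=(|y|,0,\dots,0)$. Then $-\nabla f(0)=|y|A_1$ has rationally independent eigenvalues for almost every $A_1$. Given $A_1$, the remaining conditions ask that certain nonzero polynomials in $A_2,\dots,A_m$ do not vanish. For example, $e_a^\top H_be_b=\sum_{i\ge2}(A_i)_{bb}(A_i)_{ab}$.

2. *$K\succ0$ at every interpolator.* This is Sard's theorem for $U\mapsto\mathcal A(UU^\top)$.

3. *There is $c_1>0$ such that $K(X)\succeq c_1(\operatorname{tr}X)I$ whenever $X\succeq0$ and $|\mathcal A(X)|\le c_1\operatorname{tr}X$.* For $|U|=1$, the map $(\mathcal A,U)\mapsto\mathcal A(UU^\top)$ is a submersion. By parametric transversality, zero is a regular value on the sphere for almost every $\mathcal A$. Compactness and homogeneity give $c_1$.

**Boundedness.** We have $\dot r=-2Kr-2\alpha(r+y)$ and $\frac d{dt}\operatorname{tr}X=-2\langle r,r+y\rangle-2\alpha\operatorname{tr}X$. Hence, almost everywhere,

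$$\tfrac d{dt}|r|\le-2\lambda_{\min}(K)|r|+2\alpha(|y|-|r|),\qquad \tfrac d{dt}\operatorname{tr}X\le2|y||r|-2\alpha\operatorname{tr}X. \tag{5}$$

The first inequality gives $|r|\le\max(|r(0)|,|y|)$. So property 3 applies whenever $\operatorname{tr}X$ exceeds a constant independent of the schedule. For large trace we obtain

$$\tfrac d{dt}(\operatorname{tr}X+|r|)\le2|r|(|y|-c_1\operatorname{tr}X)+2\alpha(|y|-\operatorname{tr}X)\le0.$$

This bounds $X_t$ uniformly over times and schedules.

**Convergence.** After the switch-off, $U_t$ converges to a critical point by Łojasiewicz's theorem. Put $G=\nabla f(X_\infty)$, so that $GU_\infty=0$. We show $G\succeq0$ by a known growth argument (see, for example, arXiv:2612.13581).

Otherwise, split $v=v_-+v_+$ along the negative eigenspace of $G$ and its orthogonal complement, and put $Q(v)=|v_-|^2-|v_+|^2$. Along $\dot v=-\nabla f(X_t)v$, there is $\lambda>0$ such that

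$$\dot Q\ge2\lambda|v_-|^2-o(1)|v|^2\ge\lambda Q$$

whenever $Q>0$ and $t$ is large. Since $U_t$ is invertible, some solution $v=U_tz$ has $Q>0$ at such a time. It grows exponentially, contradicting boundedness.

Thus $G\succeq0$ and $\langle G,X_\infty\rangle=0$. By convexity, $X_\infty$ minimizes $f$ on the positive semidefinite cone, so it interpolates. By property 2 and (5), $r$ decays exponentially. Hence $\log|\det U_t|$ has a finite limit, and $X_\infty\succ0$. This proves (a).

**Submersion.** The invertible $U$ with $r=0$ form a manifold $\mathcal Z$ of codimension $m$. On it, the linearized unregularized flow has $m$ negative eigenvalues. By Falconer's theorem, the limit map is $C^1$ near $\mathcal Z$. It is the identity on $\mathcal Z$, so it is a submersion nearby. Composing with finite-time flows shows that it is a $C^1$ submersion on its whole basin.

The map $U\mapsto UU^\top$ is a submersion from $\mathcal Z$ to the positive definite interpolators. Part (b) now follows from Theorem 3.4. $\square$

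## Appendix C: Proofs of Theorem 3.3 and Proposition 4.1

Constants may depend on $n,m,\bar y,\bar\alpha$ and $U_0$. They do not depend on $\varepsilon$, on the instance in (4), or on the target unless stated. In this appendix, $r$ and $\bar y$ denote the vectors of the first four residuals and labels.

Let $\mathcal D=\{\sum_pd_pP_p:d_p>0\}$. Let $M$ be the symmetric tridiagonal matrix with zero diagonal and $M_{a,a+1}=a$. For the eight ordered pairs with $q\equiv p\pm1\pmod4$, put $M_{pq}=P_pMP_q$, and let $\mathcal V$ be their span. Conjugation by $\mathcal D$ preserves $\mathcal V$.

The $M_{pq}$ generate $\mathfrak{sl}_n$. Indeed, for $q\equiv p+1$ we have $M_{pq}=\sum_{a\equiv p,\,a<n}aE_{a,a+1}$. Commutation with $M_{pq}M_{qp}-M_{qp}M_{pq}$ multiplies the summands by the distinct numbers $2a^2$. A Vandermonde argument gives each $E_{a,a+1}$, and likewise each $E_{a+1,a}$.

### C.1 Choosing the measurements

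For a schedule $\gamma$, consider the residuals of the commuting instance:

$$\dot\rho_p=-2(\bar y_p+\rho_p)(\rho_p+\gamma_t),\qquad \rho(0)=0,\qquad\mu_t=\int_0^t\rho. \tag{6}$$

Then $\bar y_p+\rho_p=\bar y_pe^{-2\mu_p-2\tau_t}$, and $\rho$ decays exponentially after the switch-off. Write $P(\mu)=\sum_p\mu_pP_p$, and define

$$\Theta(\gamma)=-\int_0^\infty e^{P(\mu)}\Big(\sum_{i\le4}\rho_iB_i\Big)e^{-P(\mu)}\,dt. \tag{7}$$

**Lemma C.1.** There are symmetric tridiagonal $B_1,\dots,B_4$ and numbers $T_0,\tau_*,\delta>0$ with the following property. For each $\theta\in\mathcal V$ with $|\theta|\le\delta$, there is an on/off schedule $\gamma_\theta$, supported in $[0,T_0]$ and of total $\tau_*$, with $\Theta(\gamma_\theta)=\theta$. Its switching times are continuous in $\theta$.

Proof. Let $\Pi$ be the orthogonal projection of $\mathbb R^4$ onto $\bar y^\perp$, and let $e_i$ now denote the standard basis of $\mathbb R^4$. For each of the eight pairs, adjoin the variable

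$$J_{pq}(t)=\int_0^te^{\mu_p-\mu_q}\,\Pi\rho\ \in\bar y^\perp.$$

Since $\Pi\bar y=0$, the state $(t,\tau,\mu,J)$ follows $F+\gamma_t\partial_\tau$, where $F=F_1+F_2$ and

$$F_1=\partial_t-\bar y\cdot\partial_\mu,\qquad F_2=e^{-2\tau}\sum_{i\le4}\bar y_ie^{-2\mu_i}\Big(\partial_{\mu_i}+\sum_{(p,q)}e^{\mu_p-\mu_q}\,\Pi e_i\cdot\partial_{J_{pq}}\Big).$$

Because $[\partial_\tau,F]=-2F_2$, the Lie algebra generated by $F$ and $F+\bar\alpha\partial_\tau$ contains $\partial_\tau$, $F_1$ and $F_2$.

The summands of $F_2$ are eigenvectors of $[F_1,\cdot]$. The term $\partial_{\mu_i}$ has eigenvalue $2\bar y_i$, and the term $(i,p,q)$ has eigenvalue $2\bar y_i-\bar y_p+\bar y_q$. By rational independence, coincidences occur only among terms with $i=p$. Lemma A.2 therefore gives the directions $\partial_{\mu_i}$, and the directions $\Pi e_i\cdot\partial_{J_{pq}}$ for $i\ne p$. The three vectors $\Pi e_i$ with $i\neq p$ span $\bar y^\perp$, because $\bar y_p\ne0$. So the Lie algebra has full rank.

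By Lemma A.1, some on/off schedule $\gamma_0$ has step lengths that map locally diffeomorphically to the final state. Fix the final $(t,\tau,\mu)$ at its value $(T_0,\tau_*,\mu_*)$ for $\gamma_0$. We obtain a family of on/off schedules parameterized by $J(T_0)$. They share the same $\mu$ and $\rho$ after $T_0$, so $J(\infty)-J(T_0)$ is constant on the family. Hence $J(\infty)$ also parameterizes the family and ranges over an open set.

The space $\bar y^\perp$ has dimension three. For each unordered pair, choose in it a unit vector $b_{pq}=b_{qp}$ orthogonal to the two vectors $J_{pq}(\infty)$ and $J_{qp}(\infty)$ of $\gamma_0$. Define

$$B_i=\sum_{(p,q)}(b_{pq})_iM_{pq}.$$

These matrices are symmetric and tridiagonal, and (7) becomes

$$\Theta(\gamma)=-\sum_{(p,q)}\langle b_{pq},J_{pq}(\infty)\rangle M_{pq}.$$

This is a linear function of $J(\infty)$ that maps onto $\mathcal V$ and vanishes at $\gamma_0$. A linear right inverse gives the schedules $\gamma_\theta$. $\square$

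### C.2 One pulse

A *pulse* is an on/off schedule supported in $[0,T_0]$. Call $U$ *settled* if $|r|\le\varepsilon$. For small $\varepsilon$ we have $\sum_{i\le4}A_i\succeq\frac12I$, so bounded $r$ implies bounded $X$. In particular, a settled state has $|P_pU|^2=\bar y_p+O(\varepsilon)$.

The measurements with $i>4$ contribute $\Gamma(X)=\sum_{i>4}r_iA_i$ to the gradient. Put $\lambda=\frac12\min_p\bar y_p$. The *clipped flow* replaces $\Gamma(X)$ by its projection onto the ball of radius $\varepsilon^2e^{-\lambda t}$, with time measured from the start of the pulse. We will check that the clipping is inactive on the trajectory we construct.

**Lemma C.2.** For small $\varepsilon$ there is a time $T_\varepsilon\ge T_0$ with the following properties. Run the clipped flow with any pulse $\gamma$ from any settled $U$. For $t\in[T_\varepsilon,\infty]$, the state $U_t$ is settled and

$$U_t=D_th_tU,\qquad D_t\in\mathcal D,\quad D_t=I+O(\varepsilon),\quad h_t=I+\varepsilon\Theta(\gamma)+O(\varepsilon^2). \tag{8}$$

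Both $D_t$ and $h_t$ are continuous in $U$ and in the switching times, and $r_\infty=0$. The clipping is inactive on $[0,T_\varepsilon]$. It is inactive for all time if $X_\infty$ is an interpolator.

Proof. While $r$ is bounded, $\operatorname{tr}(A_pA_qX)=\delta_{pq}(\bar y_p+r_p)+O(\varepsilon)$ for $p,q\le4$. Hence

$$\dot r_p=-2(\bar y_p+r_p)(r_p+\gamma_t)+O(\varepsilon)\big(|r|+\gamma_t+e^{-\lambda t}\big).$$

There is a time $T_1\ge T_0$, uniform over pulses, after which the solution of (6) satisfies $|\rho|\le\lambda/4$. Gronwall's inequality gives $r-\rho=O(\varepsilon)$ on $[0,T_1]$.

For $|x|\le\lambda/2$, the derivative of $-2(\bar y_p+x)x$ is at most $-2\lambda$. Thus $\rho=O(e^{-2\lambda t})$. After $T_1$, as long as $|r-\rho|\le\lambda/4$, we also have

$$\tfrac d{dt}|r-\rho|\le-2\lambda|r-\rho|+O(\varepsilon)\big(|r-\rho|+e^{-\lambda t}\big).$$

It follows that for all $t$,
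$$|r_t-\rho_t|=O(\varepsilon e^{-\lambda t}),\qquad |r_t|\le C_0e^{-\lambda t}.$$
Define $T_\varepsilon$ by $C_0e^{-\lambda T_\varepsilon}=\varepsilon$. Then $U_t$ is settled from $T_\varepsilon$ on.

Let $g_t$ be the fundamental matrix of the flow along this trajectory, so that $U_t=g_tU$. Put $D_t=\exp(-P(\int_0^tr)-\tau_tI)$ and $h_t=D_t^{-1}g_t$. By (4) and the preceding estimates,

$$\dot h=\Big(-\varepsilon\,e^{P(\mu)}\Big(\sum_{i\le4}\rho_iB_i\Big)e^{-P(\mu)}+O(\varepsilon^2e^{-\lambda t})\Big)h,\qquad h_0=I.$$

The tail of (7) after $T_\varepsilon$ is $O(\varepsilon)$, so integration gives the formula for $h_t$ in (8). Comparing the block norms of the two settled states gives $D_t=I+O(\varepsilon)$. Continuity at finite times is standard, and it passes to $t=\infty$ by uniform convergence.

On $[0,T_\varepsilon]$ we have $|\Gamma|=O(\varepsilon^4)$, while the clipping radius is at least $\varepsilon^3/C_0$. If $X_\infty$ is an interpolator, then for all $t$,

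$$|\Gamma(X_t)|=O(\varepsilon^4)|X_t-X_\infty|=O(\varepsilon^4e^{-\lambda t}).$$

In both cases the clipping is inactive for small $\varepsilon$. $\square$

The same estimates apply from $U_0$ with $\gamma=0$, if (6) starts at $\rho_p(0)=|P_pU_0|^2-\bar y_p>-\bar y_p$. So the true flow, without weight decay, takes $U_0$ in finite time to a settled state $gU_0$ with $|g|+|g^{-1}|=O(1)$.

### C.3 Exact steering

A *round* is a sequence of pulses $\gamma_\theta$, each run for time $T_\varepsilon$. In a *final round*, the last pulse is instead run to $t=\infty$ in the clipped flow.

**Lemma C.3.** There is a constant $\delta_1>0$ and, for each small $\varepsilon$, an integer $N_\varepsilon=O(1/\varepsilon)$ with the following property. For every settled $U$ and every $g$ with $|g-I|\le\delta_1$, some round of exactly $N_\varepsilon$ pulses takes $U$ to a point of $\mathcal DgU$. The same holds for final rounds.

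Proof. Choose $c_0>0$ so small that $|g-I|\le c_0$ implies $\frac12\sqrt{\bar y_p}\le|P_pgU|\le2\sqrt{\bar y_p}$ for all settled $U$.

Apply Lemma A.1 on $SL_n$ to the fields $g\mapsto M_{pq}g$, and then retrace the resulting path backwards. This gives $\Xi_1,\dots,\Xi_\ell\in\mathcal V$ and a point $s^*$ at which

$$\psi(s)=e^{s_\ell\Xi_\ell}\cdots e^{s_1\Xi_1}$$

is a submersion to $SL_n$, with $\psi(s^*)=I$. The times can be taken so small that, for $s$ near $s^*$, the whole path stays within $c_0/2$ of $I$.

For $g$ near $I$, put

$$\chi(g)=\Big(\sum_p\frac{\operatorname{tr}P_p}{\operatorname{tr}(P_pg)}P_p\Big)g-I.$$

This map takes values in $\mathcal W=\{Z:\operatorname{tr}(P_pZ)=0\text{ for all }p\}\subset\mathfrak{sl}_n$, and its derivative at $I$ is the identity on $\mathcal W$. Moreover, $\chi(g')=\chi(g)$ implies $g'\in\mathcal Dg$. So $\chi\circ\psi$ is a submersion at $s^*$. Choose a continuous section $s(z)$ on a small ball $|z|\le\delta_2$ in $\mathcal W$, so that $\chi(\psi(s(z)))=z$.

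Let $N=\lceil L/\varepsilon\rceil$, with a constant $L$ chosen below. We implement each factor $e^{s_j(z)\Xi_j}$ by $N$ pulses. Write the current state as $D\tilde gU$, starting from $D=\tilde g=I$, and apply the pulse $\gamma_\theta$ with

$$\theta=\frac{s_j(z)}{N\varepsilon}\,D\,\Xi_jD^{-1}\in\mathcal V.$$

While $|\tilde g-I|\le c_0$, the block norms show that $D$ and $D^{-1}$ have operator norm at most $3$. A large constant $L$ therefore ensures $|\theta|\le\delta$. By (8), the new state has the same form, with

$$D\leftarrow D_tD,\qquad \tilde g\leftarrow D^{-1}h_tD\,\tilde g=\big(I+s_j(z)\Xi_j/N+O(\varepsilon^2)\big)\tilde g,$$

where both right-hand sides use the old $D$. This is an Euler scheme with $O(1/\varepsilon)$ steps and local error $O(\varepsilon^2)$. It stays within $O(\varepsilon)$ of the path defining $\psi$, and hence within $c_0$ of $I$.

After $N_\varepsilon=\ell N$ pulses we obtain a continuous function $\tilde g(z)$ with $|\chi(\tilde g(z))-z|=O(\varepsilon)$. For small $\varepsilon$ this error is at most $\delta_2/2$. Choose $\delta_1$ so that $|g-I|\le\delta_1$ implies $|\chi(g)|\le\delta_2/2$. Then

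$$z\mapsto z-\chi(\tilde g(z))+\chi(g)$$

maps the ball $|z|\le\delta_2$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\tilde g(z)\in\mathcal Dg$. Lemma C.2 includes $t=\infty$, so the argument also covers final rounds. $\square$

None of these estimates involves the smallest singular value of $U$. This is why one $\varepsilon_0$ serves all targets.

### C.4 Proof of Theorem 3.3

**Preparation.** Write $\tau=jN_\varepsilon\tau_*+\tau'$ with $j$ an integer and $0\le\tau'<N_\varepsilon\tau_*$. First let the flow settle. Then spend $\tau'$ in $N_\varepsilon$ equal pulses, each run for time $T_\varepsilon$. This is possible because $\tau_*\le\bar\alpha T_0$.

By (8), each of these $O(1/\varepsilon)$ pulses multiplies the state by $I+O(\varepsilon)$. We reach a settled state $U'$ whose $k$-th singular value is bounded below by a constant.

**A chain to the target.** Let $\mathcal M$ be the manifold of rank-$k$ matrices $V\in\mathbb R^{n\times k}$ with $|P_pV|^2=\bar y_p$ for all $p$. For $2\le k<n$ it is connected. Indeed, it is the image under $U\mapsto\hat U$ of the complement of finitely many algebraic sets of codimension at least two. For $k=n$ it has two components, distinguished by the sign of the determinant. In either case we can write $X^*=U^*U^{*\top}$ with $\hat U^*$ in the component of $\hat U'$.

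Nearby points of $\mathcal M$ satisfy $V'=(I+(V'-V)V^+)V$, where $V^+$ is the pseudoinverse. Hence there is a chain in $\mathcal M$,

$$\hat U'=V_0,\ V_1,\ \dots,\ V_j=\hat U^*,\qquad V_{i+1}=g_iV_i,\qquad |g_i-I|\le\delta_1/2,$$

whenever $j$ is large enough. Shorter chains are padded with $g_i=I$. The two endpoints lie in a compact subset of $\mathcal M$ that depends only on $\sigma$, so a bound $j\ge j_0(\sigma)\ge1$ suffices. Since $N_\varepsilon=O(1/\varepsilon)$, this bound holds when $\tau\ge c(\sigma)/\varepsilon$ for a suitable $c(\sigma)$.

**Following the chain.** A settled state in $\mathcal DV_i$ has the form $DV_i$ with $D=I+O(\varepsilon)$. Lemma C.3, applied with $g=g_iD^{-1}$, takes it to a settled state in $\mathcal DV_{i+1}$. Use $j$ rounds, the last of them final. The resulting schedule is on/off, has finitely many switches, and has total exactly $\tau$.

The limit is $U_\infty=DU^*$ for some $D=\sum_pd_pP_p=I+O(\varepsilon)$. Both $U_\infty$ and $U^*$ fit the first four measurements, so

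$$0=\langle A_p,DX^*D-X^*\rangle=(d_p^2-1)|P_pU^*|^2+O(\varepsilon)|D-I|\qquad(p\le4).$$

For small $\varepsilon$ this forces $D=I$. Thus $X_\infty=X^*$ is an interpolator. By Lemma C.2 the clipping was never active, and the constructed trajectory solves (1). $\square$

### C.5 Proof of Proposition 4.1

The inequalities (5) hold for every instance. So $r$ is bounded, and hence so is $X$. The block masses $x_p=|P_pU|^2$ satisfy

$$\dot x_p=-2x_p(x_p-\bar y_p+\alpha)+O(\varepsilon).$$

Since $\alpha\le\bar y_p/2$, for small $\varepsilon$ they stay at least $\min(x_p(0),\bar y_p/4)$. Thus $K=\operatorname{diag}(x)+O(\varepsilon)$ is uniformly positive definite. By (5), the flow converges to an interpolator and $\int_0^\infty|r|=O(1+\tau)$.

Weight decay and the terms $r_pP_p$ only rescale blocks, so they leave $\hat U$ unchanged. Therefore $|\frac d{dt}\hat U|=O(\varepsilon|r|)$. Integrating this bound and using $U_\infty=(I+O(\varepsilon))\hat U_\infty$ proves the proposition. $\square$
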